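# Optimal error rates for the Fourier amplitude sensitivity test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier Amplitude Sensitivity Test (FAST) estimates the partial variances of a model from a discrete Fourier transform on a finite subgroup of the torus. For Korobov spaces with parameter $\alpha>2$, Tissot and Prieur obtained the rate $n^{-(\alpha-1)/2}$, up to logarithms, for the terms of order one and two. We find the optimal exponents, for all orders at once. For $\alpha>1$ and every subgroup, a suitable choice of frequencies brings the worst-case total error of FAST within a factor 7 of that of the best estimator using the same data. For positive weights this error has the order of the cubature error. We then show that FAST on a single random cyclic group has mean error $n^{-\min(\alpha,(\alpha+1)/2)}$, up to logarithms, in fixed dimension and for every $\alpha>0$. The method does not need to know $\alpha$, and no randomized method has a better exponent. For $\alpha>1$ and product weights with $\sum_j\gamma_j^{1/\alpha}<\infty$, the rate $n^{-(\alpha+1)/2+\varepsilon}$ holds uniformly in the dimension.

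**Keywords:** global sensitivity analysis, Fourier amplitude sensitivity test, lattice rules, Korobov spaces, randomized algorithms

## 1 Introduction

Sobol' indices (see [19]) divide the variance of a model among its inputs and their interactions. Among the oldest ways to compute them is FAST (see [6] and [17]). Tissot and Prieur [21] identified it with a lattice rule applied to Fourier coefficients and deduced error bounds in Korobov spaces. If the lattice rule has worst-case error $B$ and $\alpha>2$, their Proposition 4 gives an error of order $B^{1-1/\alpha}$ for first-order partial variances, and the same up to a logarithm at second order. Good lattices have $B\approx n^{-\alpha/2}$, so the resulting rate is $n^{-(\alpha-1)/2}$.

A natural way to improve on this is to regard FAST as a metamodel and to bound the error of the indices by the $L^2$ error of the metamodel (see [15] for such bounds, and [16] for indices computed from lattice data). With the best general designs this gives the rate $n^{-\alpha/2}(\log n)^{(d-1)\alpha/2}$ (see [7]). On a single lattice in dimension $d\ge2$, however, the worst-case $L^2$ error is at least of order $n^{-\alpha/4}$ (see [4]), and the randomized lattice approximation of [5] has the rate $n^{-\alpha(\alpha+1)/(4\alpha+2)+\varepsilon}$.

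Much better rates are known for integrals. The optimal deterministic order is $n^{-\alpha/2}(\log n)^{(d-1)/2}$ (see [3] and [9]), and Temlyakov [20] transferred it to the second moment. Lattice rules with a random number of points reach $n^{-(\alpha+1)/2+\varepsilon}$ (see [2], [11] and [10]). A partial variance is not an integral of a pointwise function of the model, so these results do not apply to it directly.

The aim of this paper is to show that FAST nevertheless attains the rates of integration, simultaneously for the $2^d-1$ partial variances.

- For $\alpha>1$, on every finite subgroup and for all nonnegative weights, FAST with suitable frequencies is optimal within a factor 7. For positive weights, $B^{1-1/\alpha}$ is replaced by $B$, which cannot be improved (Proposition 1 and Corollary 1).
- For $\alpha>1$, positive weights and fixed $d$, the same estimator with Frolov's cubature attains the exact deterministic order $n^{-\alpha/2}(\log n)^{(d-1)/2}$ (Proposition 2 and Corollary 2).
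- Our main result concerns one random cyclic group. For $\alpha>1$ and fixed $d$, the mean error is $n^{-(\alpha+1)/2}$ up to logarithms, a full power of $n$ better than in [21]. For $0<\alpha\le1$ it is $n^{-\alpha}$ up to logarithms. Both exponents are optimal among all randomized methods (Propositions 3 and 4).

Several tools come from earlier work. The random prime number of points is due to Bakhvalov [2], and we follow its treatment in [11]. Representing each aliasing class by a smallest frequency is a device from spectral methods on lattices (see [13] and [14]). The use of the algebra property in Section 4.1.2 is taken from [20].

Section 2 fixes the notation and the estimators. Section 3 explains how the frequencies and the random design are chosen. Section 4 states the upper and lower bounds, and Section 5 applies them to two analytical models. The longer proofs are collected in Appendix A.

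## 2 Background

### 2.1 Notation

The letter $u$ denotes a non-empty subset of $\{1,\dots,d\}$. For $k\in\mathbb Z^d$, let $u_k=\{j:k_j\neq0\}$ and $e_k(x)=\exp(2i\pi k\cdot x)$, and put $\mathbb Z_u^*=\{k:u_k=u\}$. For an integer $a$, let $\bar a=\max(1,|a|)$.

A finite subgroup $G$ of $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ has the dual lattice
$$G^\perp=\{h\in\mathbb Z^d: e_h=1\text{ on }G\}.$$
We write $k\sim l$ when $k-l\in G^\perp$. This relation has $|G|$ classes.

### 2.2 Variance-based sensitivity indices

The inputs are independent and uniform on $[0,1]$, and the model $f\in L^2(\mathbb T^d)$ is real-valued, with Fourier coefficients $c_k=c_k(f)$. Its ANOVA components, partial variances and indices are
$$f_u=\sum_{k\in\mathbb Z_u^*}c_ke_k,\qquad V_u(f)=\sum_{k\in\mathbb Z_u^*}|c_k|^2,\qquad S_u(f)=\frac{V_u(f)}{V(f)},$$
where $V=\sum_uV_u$. Classic FAST first composes the model with a tent map, which leaves the $V_u$ unchanged (see Proposition 2 and Lemma 1 in [21]). When this is done, $f$ stands for the transformed model and the smoothness assumptions refer to it.

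### 2.3 Korobov spaces

For $\alpha>0$ and weights $\gamma_u\ge0$, set $\lambda_0=1$ and
$$\lambda_k=\gamma_{u_k}\prod_{j\in u_k}|k_j|^{-\alpha},\qquad \|f\|^2=\sum_k\frac{|c_k|^2}{\lambda_k}.$$
The space $\mathcal H_{\alpha,\gamma}$ consists of the functions with $\|f\|<\infty$, with $c_k=0$ whenever $\lambda_k=0$. We write $\mathcal H_\alpha$ when all weights equal 1. The normalization is that of [21], so the mixed smoothness is $\alpha/2$.

For $\alpha>1$ the Fourier series converge absolutely, and the lattice rule on $G$ has the worst-case error (see [18])
$$B(G)=\Big(\sum_{h\in G^\perp\setminus\{0\}}\lambda_h\Big)^{1/2}.$$
For positive weights we also use the constants
$$M=\sup_{k,l}\frac{\lambda_k\lambda_l}{\lambda_{k+l}},\qquad A^2=\sup_h\frac1{\lambda_h}\sum_l\lambda_l\lambda_{l+h}.$$

**Lemma 1.** *i) If $\alpha>1$ and the weights are positive, then $M\le A^2<\infty$ and $\|fg\|\le A\|f\|\|g\|$, also for complex-valued functions.*

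*ii) If $\alpha>0$ and $\gamma_u=\prod_{j\in u}\gamma_j$ with $0<\gamma_j\le1$, then $M\le\prod_j\max(1,2^\alpha\gamma_j)$.*

*Proof.* For integers $a,b$, one of $\bar a$ and $\overline{a+b}$ is at least $\bar b/2$. Hence, for $\beta>1$,
$$\sum_{a\in\mathbb Z}\big(\bar a\;\overline{a+b}\big)^{-\beta}\le2^{\beta+1}\big(1+2\zeta(\beta)\big)\,\bar b^{-\beta}.\tag{1}$$
This gives $A<\infty$, since positive weights change $\lambda_k$ by bounded factors. The product inequality follows from the Cauchy–Schwarz inequality applied to $c_h(fg)=\sum_lc_l(f)c_{h-l}(g)$, as in [20].

For ii), work coordinate by coordinate. The ratio is at most 1 if one of $k_j$, $l_j$, $k_j+l_j$ vanishes. Otherwise it equals $\gamma_j|1/k_j+1/l_j|^\alpha\le2^\alpha\gamma_j$. ∎

### 2.4 Estimation

Given $G$ and a finite set $K\subset\mathbb Z^d\setminus\{0\}$, the FAST estimators are
$$\widehat c_k=\frac1{|G|}\sum_{x\in G}f(x)e_{-k}(x),\qquad \widehat V_u=\sum_{k\in K\cap\mathbb Z_u^*}|\widehat c_k|^2.\tag{2}$$
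For an absolutely convergent Fourier series, Poisson's formula reads
$$\widehat c_k=\sum_{l\sim k}c_l.\tag{3}$$
We measure the quality of these or any other estimators by the total error
$$\mathcal E=\sum_u\big|\widehat V_u-V_u(f)\big|.$$

Put $\widehat V=\sum_u\widehat V_u$ and $\widehat S_u=\widehat V_u/\widehat V$, taking any probability vector if $\widehat V=0$. Then $|\widehat V-V|\le\mathcal E$. If $V>0$, the identity $V(\widehat S_u-S_u)=\widehat V_u-V_u+\widehat S_u(V-\widehat V)$ gives
$$\sum_u|\widehat S_u-S_u|\le\frac{2\mathcal E}{V(f)}.$$
A bound on $\mathcal E$ therefore controls all the indices, including closed and total ones.

## 3 A new choice of frequencies and design in FAST

### 3.1 Frequencies for a given group

In [21], $K$ is a union of Zaremba crosses and each coefficient is bounded separately. The loss in the exponent comes from adding these bounds. But by (3), one discrete coefficient carries a whole class, and distinct classes involve disjoint parts of $\|f\|^2$. What has to be decided is which frequency, if any, receives the energy of each class.

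For $\alpha>1$ we give it to a frequency that outweighs the rest of its class:
$$\tau_k=\sum_{l\sim k,\ l\ne k}\lambda_l,\qquad K(G)=\{k\neq0:\lambda_k>\tau_k\}.$$
This set meets each class at most once.

### 3.2 Randomized FAST

Fix $w_1,\dots,w_d\in(0,1]$ and $W\ge\sum_jw_j$. The default choice is $w_j=1$ and $W=d$. Define
$$\nu(k)=\prod_{j\in u_k}\frac{|k_j|}{w_j},\qquad N(t)=\#\{k\in\mathbb Z^d:\nu(k)\le t\}.$$
Note that $\nu(k)\ge\max(1,|k|_\infty)$ and $N(1)\le3^W$. For a budget $n\ge4\cdot3^W$, let $R\ge1$ be the largest integer such that $R\le n/4$ and $N(R)\le n/4$. The method has four steps.

1. Draw $p$ uniformly among the primes in $(n/2,n]$.
2. Draw $\omega$ uniformly in $\{0,\dots,p-1\}^d$, and repeat until $\omega\ne0$ and $h\cdot\omega\not\equiv0\pmod p$ for all $h\neq0$ with $\nu(h)\le R$. Let $G$ be the cyclic group generated by $\omega/p$.
3. In each class other than $G^\perp$, select a frequency minimizing $\nu$, with ties broken by a fixed rule. Let $K$ consist either of all selected frequencies, or of those with $\nu\le R$.
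4. Draw $\Delta$ uniformly in $\mathbb T^d$ and apply (2) to $f(\cdot+\Delta)$.

The method uses $p\le n$ model runs and one discrete Fourier transform of length $p$. It does not involve $\alpha$. With the larger set $K$, $\widehat V$ is the empirical variance, as in classic FAST. The smaller set is found by scanning at most $n/4$ frequencies. All results below hold for both sets. Thanks to the shift, the estimators are defined almost surely for every $f\in L^2$.

**Lemma 2.** *Let $h\ne0$. If $\nu(h)\le R$, then $h\notin G^\perp$. Moreover, with an absolute constant $C$,*
$$\mathbb P(h\in G^\perp)\le\frac4n\quad\text{if }|h|_\infty\le\frac n2,\qquad\quad \mathbb P(h\in G^\perp)\le C\,\frac{1+\log\nu(h)}n\quad\text{in general}.$$

*Proof.* The first claim is step 2. If $h\notin p\mathbb Z^d$, a uniform $\omega$ satisfies $h\cdot\omega\equiv0$ with probability $1/p$. So a draw is rejected with probability at most $N(R)/p<1/2$, and for such $h$ we get $\mathbb P(h\in G^\perp\mid p)\le2/p\le4/n$.

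At most $\log|h|_\infty/\log(n/2)$ of the available primes divide $h$, and none does if $|h|_\infty\le n/2$. By Chebyshev's bound there are at least $cn/\log n$ available primes. ∎

## 4 Error analysis

### 4.1 Worst-case error

#### 4.1.1 Finite subgroups

With the convention $0/0=0$, let
$$\rho_k=\lambda_k\sqrt{\frac{\tau_k}{\lambda_k+\tau_k}},\qquad\rho(G)=\sup_{k\ne0}\rho_k.$$

**Proposition 1.** *Let $\alpha>1$, let the weights be nonnegative, and let $G$ be any finite subgroup of $\mathbb T^d$.*

*i) With $K=K(G)$, we have $\mathcal E\le(2+\sqrt2)\,\rho(G)\,\|f\|^2$ for all $f\in\mathcal H_{\alpha,\gamma}$.*

*ii) For every $k\in\mathbb Z_u^*$, any estimator of $V_u$ that is a function of the values of $f$ on $G$ has worst-case error at least $\rho_k/2$ on the unit ball.*

*Consequently, the worst-case total error of FAST is at most $4+2\sqrt2<7$ times that of any such family of estimators.*

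*Proof.* See Appendix A.1. ∎

**Corollary 1.** *Let $\alpha>1$, let the weights be positive, and write $B=B(G)$. With $K=K(G)$,*
$$\mathcal E\le(2+\sqrt2)\sqrt M\,B\,\|f\|^2.$$
*For each $u$, any estimator of $V_u$ based on the values on $G$ has worst-case error at least $\gamma_uB/(2\sqrt{M+B^2})$ on the unit ball.*

*Proof.* For $h\in G^\perp\setminus\{0\}$, sum the inequalities $\lambda_k\lambda_{k+h}\le M\lambda_h$ and $\lambda_k\lambda_h\le M\lambda_{k+h}$. This gives $\rho_k^2\le\lambda_k\tau_k\le MB^2$ and $\tau_k\ge\lambda_kB^2/M$. The latter yields $\rho_k\ge\lambda_kB/\sqrt{M+B^2}$, which we apply to the indicator vector of $u$. ∎

For product weights in $(0,1]$ with $\sum_j\gamma_j^{1/\alpha}<\infty$, Lemma 1 bounds $M$ independently of $d$. The component-by-component lattices of [12] with $n$ prime then give $\mathcal E\le C_\varepsilon n^{-\alpha/2+\varepsilon}\|f\|^2$ uniformly in $d$.

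**Remark 1.** Some condition on the weights is needed for a bound in terms of $B$, and this also applies to Proposition 4 ii) of [21]. Take $d=2$, $\gamma_{\{1\}}=\gamma_{\{2\}}=1$, $\gamma_{\{1,2\}}=0$, and let $G$ be generated by $(1/n,1/n)$. Then $B=O(n^{-\alpha/2})$, yet $\cos2\pi x_1$ and $\cos2\pi x_2$ agree on $G$. Proposition 1 remains valid in such cases.

#### 4.1.2 Arbitrary cubatures

The order $B$ is also reached with the Zaremba crosses of [21], at the price of the constant $A$, and no group structure is needed. For a cubature rule $Q$ with real coefficients, put $\widehat c_k=Q(fe_{-k})$ in (2).

**Proposition 2.** *Let $\alpha>1$ and let the weights be positive. If $Q$ has worst-case error at most $B>0$ on the unit ball and $K=\{k\ne0:\lambda_k>AB\}$, then $\mathcal E\le4AB\|f\|^2$.*

*Proof.* Let $\delta_k=\widehat c_k-c_k$ and $g=\sum_{k\in K}\lambda_k\delta_ke_k$. The error bound for $Q$ extends to complex functions, since $\|\varphi\|^2=\|\operatorname{Re}\varphi\|^2+\|\operatorname{Im}\varphi\|^2$. Thus
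$$\|g\|^2=\sum_{k\in K}\lambda_k|\delta_k|^2=Q(f\bar g)-\int f\bar g\le AB\|f\|\|g\|,$$
so that $\|g\|\le AB\|f\|$. Now
$$\mathcal E\le\sum_{k\notin K\cup\{0\}}|c_k|^2+2\sum_{k\in K}|c_k||\delta_k|+\sum_{k\in K}|\delta_k|^2\le AB\|f\|^2+2\|f\|\|g\|+\frac{\|g\|^2}{AB},$$
which is at most $4AB\|f\|^2$. ∎

We combine this with a classical result (see [9], [3], Chapter 8 of [8], and Sections 3 and 4 of [20]).

**Theorem 1.** [Frolov, Bykovskii] *Fix $d$, $\alpha>1$ and positive weights. The smallest worst-case error $\kappa_n$ of a cubature rule with $n\ge2$ nodes satisfies $\kappa_n\asymp n^{-\alpha/2}(\log n)^{(d-1)/2}$. For any $n$ points, some $g$ in the unit ball vanishes at these points and has $\int g\ge\kappa_n$.*

**Corollary 2.** *Fix $d$, $\alpha>1$ and positive weights. Among deterministic methods using $n$ values of $f$, possibly chosen adaptively, the smallest worst-case error on the unit ball has the order $n^{-\alpha/2}(\log n)^{(d-1)/2}$. This holds for $\mathcal E$ and for each single $V_u$.*

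*Proof.* See Appendix A.2. ∎

### 4.2 Randomized error

#### 4.2.1 Main result

**Proposition 3.** *Consider the method of Section 3.2, with $n\ge4\cdot3^W$.*

*i) Let $w_j=1$ for all $j$, and let $f\in\mathcal H_\alpha$. With $C=C(\alpha,d)$,*
$$\mathbb E[\mathcal E]\le C\|f\|^2\times\begin{cases}n^{-(\alpha+1)/2}(\log n)^{d(\alpha+1)/2}&\text{if }\alpha>1,\\[2pt] n^{-\alpha}(\log n)^d&\text{if }0<\alpha\le1.\end{cases}$$

*ii) In the setting of i) with $\alpha>1$, every draw satisfies $\mathcal E\le Cn^{-\alpha/2}(\log n)^{(d-1)(\alpha+1)/2}\|f\|^2$. Moreover, for $1\le q<\infty$,*
$$\mathbb E[\mathcal E^q]^{1/q}\le Cn^{-\alpha/2-1/(2q)}(\log n)^{d(\alpha+1)/2}\|f\|^2.$$

*iii) Let $\alpha>1$, $\gamma_u=\prod_{j\in u}w_j^\alpha$ and $f\in\mathcal H_{\alpha,\gamma}$. For every $\varepsilon>0$,*
$$\mathbb E[\mathcal E]\le C(\alpha,\varepsilon,W)\,n^{-(\alpha+1)/2+\varepsilon}\|f\|^2,$$
*with no further dependence on $d$.*

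*Proof.* See Appendix A.3. ∎

The gain comes from choosing $K$ after $G$. A frequency of size $t\le R$ is left out only if it collides with one that is no larger. This is impossible when $t$ is below a constant times $\sqrt R$, and beyond that it has probability at most about $t/n$, up to logarithms. The expected misplaced energy is therefore about $\max_{\sqrt n\le t\le n}t^{1-\alpha}/n$, which explains both regimes in i).

#### 4.2.2 Lower bounds

All the exponents of $n$ in Proposition 3 i) and ii) are sharp, in the following sense.

**Proposition 4.** *Fix $d$, $\alpha>0$ and positive weights. There is $c>0$ such that the following holds for all $n$, the suprema being over the $C^\infty$ functions in the unit ball.*

*i) For each $u$, any randomized method using at most $n$ values of $f$, possibly chosen adaptively, satisfies*
$$\sup_f\mathbb E\big|\widehat V_u-V_u(f)\big|\ge c\,n^{-\min(\alpha,(\alpha+1)/2)}.$$

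*ii) Let $d\ge2$ and $1\le q<\infty$. Suppose that a method only evaluates $f$ on one translate of a subgroup of order at most $n$, drawn independently of $f$. Then*
$$\sup_f\mathbb E[\mathcal E^q]^{1/q}\ge c\,n^{-\alpha/2-1/(2q)}.$$

*Proof.* See Appendix A.4. ∎

**Remark 2.** We do not claim that the logarithms in Proposition 3 are sharp. For $\alpha>1$, positive weights and fixed $d$, they can be removed by leaving FAST for a standard two-stage scheme.

By [7], there are $n$ points such that every $g$ vanishing on them has $\|g\|_{L^2}\le Cn^{-\alpha/2}(\log n)^{(d-1)\alpha/2}\|g\|$. Let $\tilde f$ be the minimal-norm interpolant of $f$ at these points, so that $\|\tilde f\|$ and $\|f-\tilde f\|$ are at most $\|f\|$. Then
$$V_u(f)=2\int f\tilde f_u-V_u(\tilde f)+V_u(f-\tilde f),$$
and the last term is $o(n^{-(\alpha+1)/2})\|f\|^2$. The randomized Frolov rule of [22] uses $O(n)$ values and has root mean square error at most $Cn^{-(\alpha+1)/2}$ on the unit ball. By Lemma 1, it computes the integral with error at most $Cn^{-(\alpha+1)/2}\|f\|^2$. The exact order over all randomized methods is therefore $n^{-(\alpha+1)/2}$.

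## 5 Analytical illustrations

The test model in [21] is the g-function
$$f(x)=\prod_{j=1}^d\frac{|4x_j-2|+a_j}{1+a_j},\qquad a_j\ge0.$$
It is periodic, so we use no tent map. Its $j$-th factor has mean 1, coefficients $4/(\pi^2(1+a_j)k^2)$ at odd $k$, and no other non-zero coefficient. Hence $f\in\mathcal H_\alpha$ for all $\alpha<3$.

As a discontinuous model, take the indicator of an axis-parallel box. It satisfies $|c_k|\le\prod_j\bar k_j^{-1}$, and so lies in $\mathcal H_\alpha$ for all $\alpha<1$. Table 1 lists the guaranteed rates.

| Model | Bound of [21], orders 1 and 2 | Every draw, all orders | Mean error, all orders |
|---|---|---|---|
| g-function | $n^{-1+\varepsilon}$ | $n^{-3/2+\varepsilon}$ | $n^{-2+\varepsilon}$ |
| Indicator of a box | not covered | not covered | $n^{-1+\varepsilon}$ |

Table 1: Proved rates in fixed dimension. The last two columns come from Proposition 3.

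Suppose in addition that $a_j\ge j^2$. Take $w_j=j^{-1-\eta}$ with $\eta>0$ and $\alpha(1+\eta)<3$. The weighted norm of the g-function is then bounded in $d$, and Proposition 3 iii) makes the rate $n^{-2+\varepsilon}$ uniform in $d$.

## 6 Conclusions

For $\alpha>1$ and positive weights, the partial variances of a model in a Korobov space can be computed from lattice data with the accuracy of the lattice rule itself. In fixed dimension, a single random lattice with frequencies adapted to it attains the optimal randomized exponent for every $\alpha>0$. The best logarithmic factor achievable on one random lattice remains open. Random balance designs, the other subject of [21], were not considered here.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

Write $\rho=\rho(G)$ and $K=K(G)$. Frequencies with $\lambda_l=0$ are omitted from the sums.

**First part (upper bound).** We have
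$$\mathcal E\le\sum_{k\in K}\big||\widehat c_k|^2-|c_k|^2\big|+\sum_{l\notin K\cup\{0\}}|c_l|^2,$$
and we bound the contribution of each class separately. If $l\notin K\cup\{0\}$, then $\tau_l\ge\lambda_l$, and so $\lambda_l\le\sqrt2\rho$. A class that does not meet $K$ thus contributes at most $\sqrt2\rho$ times its share of $\|f\|^2$.

Now consider the class of some $k\in K$, and put
$$x^2=\frac{|c_k|^2}{\lambda_k},\qquad y^2=\sum_{l\sim k,\ l\ne k}\frac{|c_l|^2}{\lambda_l}.$$
By (3) and the Cauchy–Schwarz inequality, $|\widehat c_k-c_k|\le\sqrt{\tau_k}\,y$. Since $\tau_k<\lambda_k$, we have $\tau_k\le\sqrt{\lambda_k\tau_k}\le\sqrt2\rho$. The class therefore contributes at most
$$2\sqrt{\lambda_k\tau_k}\,xy+\tau_ky^2+\sqrt2\rho y^2\le\sqrt2\rho\,(2xy+2y^2)\le(2+\sqrt2)\rho\,(x^2+y^2).$$
Summing over the classes proves i).

**Second part (lower bound).** We may assume $\rho_k>0$. Let
$$\phi=e_k,\qquad g=\tau_ke_k-\sum_{l\sim k,\ l\ne k}\lambda_le_l.$$
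The function $g$ vanishes on $G$. We have $\|\phi\|^2=1/\lambda_k$ and $\|g\|^2=\tau_k(\lambda_k+\tau_k)/\lambda_k$, so
$$\int\operatorname{Re}g\operatorname{Re}\phi+\int\operatorname{Im}g\operatorname{Im}\phi=\tau_k=\rho_k\|g\|\|\phi\|\ge\rho_k\big(\|\operatorname{Re}g\|\|\operatorname{Re}\phi\|+\|\operatorname{Im}g\|\|\operatorname{Im}\phi\|\big).$$
After normalization, either the real parts or the imaginary parts provide real functions $g',\phi'$ of norm 1 such that $g'=0$ on $G$, $\phi'=\phi'_u$ and $\int g'\phi'\ge\rho_k$.

The functions $f_\pm=(\phi'\pm g')/2$ lie in the unit ball and agree on $G$. Moreover $V_u(f_+)-V_u(f_-)=\int g'\phi'\ge\rho_k$. Any estimator errs by at least $\rho_k/2$ on one of them. ∎

### A.2 Proof of Corollary 2

The upper bound follows from Proposition 2 and Theorem 1.

For the lower bound, let $k$ be the indicator vector of $u$, $\phi_1=\operatorname{Re}e_k$ and $\phi_2=\operatorname{Im}e_k$. Run the method on the two inputs $\sqrt{\gamma_u}\,\phi_i/2$. Theorem 1 gives $g$ in the unit ball that vanishes at the at most $2n$ nodes used and has $\int g\ge\kappa_{2n}$.

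Since $\phi_1^2+\phi_2^2=1$, one of the two functions, say $\phi$, satisfies $\int g\phi^2\ge\kappa_{2n}/2$. By Lemma 1, the functions
$$f_\pm=\frac{\sqrt{\gamma_u}}2\Big(\phi\pm\frac{g\phi}A\Big)$$
lie in the unit ball. Both produce the same observations as $\sqrt{\gamma_u}\,\phi/2$, while
$$V_u(f_+)-V_u(f_-)=\frac{\gamma_u}A\int g\phi^2\ge\frac{\gamma_u\kappa_{2n}}{2A}.\qquad∎$$

### A.3 Proof of Proposition 3

In all cases $\lambda_l=\nu(l)^{-\alpha}$. Normalize $\|f\|=1$ and put $a_l=|c_l|^2/\lambda_l$, so that $\sum_la_l=1$. The sign $\lesssim$ hides constants depending on $(\alpha,d)$ in i) and ii), and on $(\alpha,\varepsilon,W)$ in iii).

When $\alpha\le1$, we may assume that $f$ is a trigonometric polynomial. Indeed, $K$ depends on neither $f$ nor $\Delta$, and each $\widehat c_k$ is a bounded linear map from $L^2(\mathbb T^d)$ to $L^2(d\Delta)$. Hence $\mathbb E[\mathcal E]$ is continuous in $f\in L^2$.

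Lemma 1 ii), applied with exponent 1, gives
$$\nu(k+l)\le m\,\nu(k)\nu(l),\qquad m=\prod_j\max(1,2w_j)\le e^W.\tag{A.1}$$

We also have $N(t)\le tL(t)$ for $t\ge1$, with a nondecreasing function $L\ge1$ chosen as follows.

- In i) and ii), $L(t)=C_d(1+\log t)^{d-1}$, by the usual count of the hyperbolic cross.
- In iii), $L(t)=e^{2\zeta(1+\delta)W}t^\delta$ for a small $\delta\in(0,(\alpha-1)/4)$. This follows from $N(t)\le t^{1+\delta}\sum_k\nu(k)^{-1-\delta}$.

The maximality of $R$ implies $(R+1)L(n)>n/4$, and so
$$\frac n{8L(n)}\le R\le\frac n4.\tag{A.2}$$

**First part (decomposition).** By (3), $\widehat c_k=\sum_{l\sim k}c_le_l(\Delta)$. We expand the squares and use that $K$ meets each class at most once and avoids $G^\perp$. This gives
$$\mathcal E\le2D+\sum_u|O_u|,\tag{A.3}$$
where
$$D=\sum_{l\notin K\cup\{0\}}|c_l|^2,\qquad O_u=\sum_{k\in K\cap\mathbb Z_u^*}\ \sum_{\substack{l,l'\sim k\\ l\ne l'}}c_l\overline{c_{l'}}\,e_{l-l'}(\Delta).$$
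With $g(h)=\sum_l|c_l||c_{l+h}|$, we have
$$\sum_u|O_u|\le O:=\sum_{h\in G^\perp\setminus\{0\}}g(h).$$

**Second part (the term $D$).** Let $l\notin K\cup\{0\}$ with $\nu(l)\le R$. By step 3, there is $l'\ne l$ with $l'\sim l$ and $\nu(l')\le\nu(l)$. Step 2 and (A.1) then give
$$R<\nu(l-l')\le m\,\nu(l)^2.$$
Thus every $l\notin K\cup\{0\}$ has $\nu(l)>\sqrt{R/m}$, and for every draw
$$D\le(R/m)^{-\alpha/2}.\tag{A.4}$$

Next, fix $l\neq0$ with $\nu(l)\le R$. Each possible $l'$ satisfies $|l-l'|_\infty\le2R\le n/2$. Lemma 2 and a union bound give
$$\mathbb P(l\notin K)\le\frac{4N(\nu(l))}n\le\frac{4L(n)\,\nu(l)}n.$$
Therefore
$$\mathbb E[D]\le R^{-\alpha}+\frac{4L(n)}n\sup_{\sqrt{R/m}\le t\le R}t^{1-\alpha}.$$
By (A.2), this yields
$$\mathbb E[D]\lesssim\Big(\frac{L(n)}n\Big)^{(\alpha+1)/2}\quad(\alpha>1),\qquad\mathbb E[D]\lesssim L(n)\,n^{-\alpha}\quad(\alpha\le1).\tag{A.5}$$

**Third part (mean of $O$ for $\alpha>1$).** By Lemma 2 and (A.1),
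$$\mathbb E[O]\lesssim\frac1n\sum_{\nu(l)\nu(l')>R/m}\Big(1+\log\big(m\,\nu(l)\nu(l')\big)\Big)|c_l||c_{l'}|.$$
For $i\ge0$, let $I_i=\{l:2^i\le\nu(l)<2^{i+1}\}$ and $s_i^2=\sum_{l\in I_i}a_l$. The Cauchy–Schwarz inequality gives
$$\sum_{l\in I_i}|c_l|\le s_i\,2^{-i\alpha/2}\big(2^{i+1}L(2^{i+1})\big)^{1/2}.$$
We group the pairs of blocks $I_i\times I_j$ according to $r=i+j$, and use $\sum_is_is_{r-i}\le1$. This gives
$$\mathbb E[O]\lesssim\frac1n\sum_{r\ge0,\ 2^{r+2}>R/m}(r+1)\,2^{-r(\alpha-1)/2}L(2^{r+1}).$$

In case i), the right-hand side is
$$\lesssim n^{-1}R^{-(\alpha-1)/2}(\log n)^d\lesssim n^{-(\alpha+1)/2}(\log n)^{d(\alpha+1)/2}.$$
In case iii), it is $\lesssim n^{-1}R^{-(\alpha-1)/2+2\delta}$, with $R\gtrsim n^{1-\delta}$. Together with (A.3) and (A.5), this proves i) for $\alpha>1$. It also proves iii), once $\delta$ is small enough in terms of $\varepsilon$ and $\alpha$.

**Fourth part (proof of ii).** The Cauchy–Schwarz inequality gives $g(h)^2\le A^2\lambda_h\sum_la_la_{l+h}$. A second application, in $h$, gives $O\le AB(G)$. It remains to bound $B(G)$, which we do by the classical box argument.

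For a vector $j$ of nonnegative integers with sum $|j|$, consider the block
$$\{h:2^{j_i}\le\bar h_i<2^{j_i+1}\text{ for all }i\}.$$
It can meet $G^\perp\setminus\{0\}$ only if $2^{|j|+d}>R$. In that case, choose integers $0\le t_i\le j_i+2$ with sum $\lfloor\log_2R\rfloor$. The block is covered by at most $2^{|j|+2d+1}/R$ boxes having $2^{t_i}$ consecutive integers in direction $i$.

Two points of one box differ by a vector with $\nu\le R$. Each box therefore contains at most one point of $G^\perp$, and
$$B(G)^2\lesssim\frac1R\sum_{2^{|j|+d}>R}2^{-(\alpha-1)|j|}\lesssim R^{-\alpha}(\log n)^{d-1}.$$
With (A.2), (A.3) and (A.4), this proves the bound for every draw. The moment bound follows from i) and $\mathbb E[\mathcal E^q]\le(\sup\mathcal E)^{q-1}\,\mathbb E[\mathcal E]$.

**Fifth part (the case $\alpha\le1$).** Here we use the shift. Write $O_u=O_u'+O_u''$, where $O_u''$ collects the pairs with $\nu(l)>R$ and $\nu(l')>R$. The contribution of the class of $k$ to $O_u''$ is
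$$\Big|\sum_{l\sim k,\ \nu(l)>R}c_le_l(\Delta)\Big|^2-\sum_{l\sim k,\ \nu(l)>R}|c_l|^2.$$
The two terms are nonnegative and have the same mean over $\Delta$. Hence
$$\mathbb E\sum_u|O_u''|\le2\sum_{\nu(l)>R}|c_l|^2\le2R^{-\alpha}\lesssim n^{-\alpha}(\log n)^{d-1}.\tag{A.6}$$

Now put
$$g_R(h)=\sum_{\nu(l)\le R}|c_l||c_{l+h}|,\qquad\mu(h)=\sum_{\nu(l)\le R}\lambda_l\lambda_{l+h}.$$
As a function of $\Delta$, $O_u'$ has its frequencies in $G^\perp\setminus\{0\}$, and its coefficient at $h$ has modulus at most $g_R(h)+g_R(-h)$. Moreover $g_R(h)^2\le\mu(h)\sum_la_la_{l+h}$. Parseval's identity therefore gives
$$\mathbb E|O_u'|^2\le4\sum_{h\ne0}\mathbb P(h\in G^\perp)\,g_R(h)^2\le4\sup_{h\ne0}\ \mathbb P(h\in G^\perp)\,\mu(h).$$

To bound $\mu(h)$, take $\beta=1+1/\log n$, so that $\zeta(\beta)\le1+\log n$ and $n^{\alpha-\alpha/\beta}\le e$. Hölder's inequality with exponent $\beta/\alpha$, followed by (1) in each coordinate, yields
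$$\mu(h)\le N(R)^{1-\alpha/\beta}\Big(\sum_l\big(\nu(l)\nu(l+h)\big)^{-\beta}\Big)^{\alpha/\beta}\lesssim n^{1-\alpha}(\log n)^{d\alpha}\,\nu(h)^{-\alpha}.$$
By Lemma 2 and (A.2),
$$\mathbb E|O_u'|^2\lesssim n^{-\alpha}(\log n)^{d\alpha}\sup_{t>R}\frac{1+\log t}{t^\alpha}\lesssim n^{-2\alpha}(\log n)^{(2d-1)\alpha+1}\le n^{-2\alpha}(\log n)^{2d}.$$
We take square roots and sum over the $2^d-1$ sets $u$. Combining with (A.3), (A.5) and (A.6) completes the proof of i). ∎

### A.4 Proof of Proposition 4

We use Bakhvalov's averaging argument [1]. It suffices to fix the internal randomness of the method and to bound its average error under a suitable distribution of inputs. Inputs whose norms are bounded independently of $n$ are admissible, after scaling by a constant.

**First part (proof of i).** Relabel the variables so that $1\in u$, and consider
$$f(x)=g(x_1)\prod_{j\in u\setminus\{1\}}\sqrt2\cos2\pi x_j,\qquad\int g=0.$$
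Then $V_u(f)=\|g\|_{L^2}^2$ and $\|f\|^2=\gamma_u^{-1}|g|_\alpha^2$, where $|g|_\alpha^2=\sum_k|k|^\alpha|c_k(g)|^2$. A value of $f$ reveals at most one value of $g$.

Fix a non-zero function $b\ge0$ in $C_c^\infty(0,1)$, and let $J=16n$. For $0\le i<2n$, set
$$b_i(x)=b(Jx-i)-b\big(J(x-\tfrac12)-i\big).$$
These functions have mean zero and disjoint supports in $[0,\frac18]\cup[\frac12,\frac58]$. Their squared $L^2$ norms all equal $2\|b\|_{L^2}^2/J$. Moreover
$$\Big|\sum_it_ib_i\Big|_\alpha^2\le CJ^{\alpha-1}\sum_it_i^2.$$
For even integers $\alpha\ge0$ this follows by differentiation, and for other values by Hölder's inequality.

First let $g=0$ with probability $1/2$, and otherwise let $g=J^{(1-\alpha)/2}b_I$ with $I$ uniform. On the input $0$ the method visits at most $n$ of the $2n$ supports. For at least half of the values of $I$ it thus returns the same answer as for $0$, although $V_u$ is then of order $J^{-\alpha}$. The average error is at least $cn^{-\alpha}$.

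Next let $g=\cos2\pi x+J^{-\alpha/2}\sum_i\epsilon_ib_i$, with independent uniform signs $\epsilon_i$. Then
$$\|g\|_{L^2}^2=\text{const}+2J^{-\alpha/2}\sum_i\epsilon_i\int b_i(x)\cos2\pi x\,dx,$$
and each integral is at least $c/J$. Given the signs of the visited supports, which determine the output, at least $n$ other signs remain independent and uniform. A symmetric variable $X$ satisfies $\mathbb E|X-a|\ge\mathbb E|X|$ for every constant $a$. By Khintchine's inequality, the average error is at least $c\sqrt n\,J^{-\alpha/2-1}$, which is of order $n^{-(\alpha+1)/2}$. The two bounds together prove i).

**Second part (proof of ii).** Let $J=\lfloor\sqrt n\rfloor$. Let $\mathcal K$ be the set of the $4J+1$ frequencies that lie on one of the first two axes and satisfy $|k|_\infty\le J$. Put $\eta^2=\min_{k\in\mathcal K}\lambda_k\ge cn^{-\alpha/2}$. The input is
$$f_{k,\theta}(x)=\eta\cos2\pi(k\cdot x+\theta),$$
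with $k$ uniform in $\mathcal K$ and $\theta$ uniform in $\mathbb T$. It lies in the unit ball.

Fix the design $G+\Delta$. Since $(J+1)^2>n$, two points of $\{0,\dots,J\}^2\times\{0\}^{d-2}$ lie in the same class. So there is a non-zero $h=(h_1,h_2,0,\dots,0)\in G^\perp$ with $|h|_\infty\le J$.

The frequencies $k=(h_1,0,\dots,0)$ and $k'=(0,-h_2,0,\dots,0)$ belong to $\mathcal K$ and have different supports. For every $\theta$, the functions $f_{k,\theta}$ and $f_{k',\theta+h\cdot\Delta}$ agree on $G+\Delta$. Their vectors of partial variances are at $\ell^1$ distance at least $\eta^2/2$, so $\mathcal E\ge\eta^2/4$ for one of the two.

The average of $\mathcal E^q$ is therefore at least $(\eta^2/4)^q/(4J+1)$, which proves ii). ∎
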